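# BBP Phase Transition for a Doubly Sparse Deformed Model of Growing Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Baik–Ben Arous–Péché (BBP) transition for the doubly sparse spiked Wigner model with any number $r=O(n)$ of spikes. Dumitriu, Flynn and Wang treated fixed $r$ and left growing rank open. Let $p$ and $q$ be the densities of the spikes and of the noise. For $nq\gg\log n$, the classical eigenvalue and eigenvector formulas hold uniformly over all spikes when $r=o(n)$ and $np\gg\log(2r)$, and neither condition can be weakened. The error for outliers is of order $\sqrt{r/n}+\sqrt{\log(2r)/(np)}+1/(nq)$, which is an improvement even for $r=1$. We also find the transitions that replace the classical one when $r\asymp n$ and, for bounded priors, when $np\asymp\log r$. The eigenvalue theorem extends to all $nq\to\infty$, with the outliers of the noise acting as additional spikes.

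## 1 Introduction

### 1.1 Overview

**Spiked Random Matrix Models.** Principal component analysis (PCA) looks for structure in the leading eigenpairs of a data matrix. Its standard test case is a planted signal added to random noise, for which there are two basic questions.

- **Distinguishability:** Do the top eigenvalues reveal that a signal is present?
- **Recovery:** Do the top eigenvectors correlate with the planted vectors?

**BBP Phase Transition.** Both answers change at a critical signal strength. This was found for covariance matrices in [BBP05] and for additive models in [Péc06, BGN11]. Dumitriu, Flynn and Wang extended it to a model $X$ in which only a fraction $p$ of the spike coordinates and a fraction $q$ of the noise entries are kept.

**Informal Result 1** ([DFW26a]). *Let $r$ be fixed, $np\to\infty$ and $nq\gg\log n$, and take distinct strengths $\theta_1>\dots>\theta_r>0$.*

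- *If $\theta_i\le1$, then $\lambda_i(X)\to2$.*
- *If $\theta_i>1$, then $\lambda_i(X)\to\theta_i+1/\theta_i$, and the squared overlap of the $i$-th eigenvector with the $i$-th spike tends to $1-\theta_i^{-2}$.*

**Many Spikes.** Their proof estimates an $r\times r$ matrix one entry at a time. The resulting error has order

$$r\,\|\Theta\|_F\max\big\{(\log np)^{-\gamma},\ (nq/\log n)^{-1/4}\big\},\tag{1.1}$$

where $\Theta=\operatorname{diag}(\theta_j)$ and $\gamma>0$ is fixed. In dense models, growing rank is handled by a union bound over a net of size $\exp(Cr)$. A sparse spike is atypical with probability as large as $\exp(-Cnp)$, so that argument stops at $r\asymp np$. This leaves the question raised in [DFW26a, Section 5.1]:

> *How many sparse spikes can the BBP transition accommodate, and what happens beyond that number?*

**Doubly Sparse PCA of Growing Rank.** The classical transition survives for $r=o(n)$ and $\log(2r)=o(np)$, and in general no further. For example, spikes with $(\log n)^2$ nonzero coordinates allow every rank $o(n)$.

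The two boundaries act in opposite directions. At $r\asymp n$, the spikes are noise for one another and the threshold rises (Theorems 4 and 6). At $np\asymp\log r$, some spikes have unusually large norm and the threshold falls (Theorem 9 and Corollary 10).

### 1.2 Growing Rank Literature Review

**Random Matrix Theory Tools.** We let a random matrix act by multiplication on functions of its entries, and split it into parts that raise, lower and preserve order. Heidary [Hei26] used this device to prove the Nelson–Nguyen conjecture on sparse embeddings, and [BKNPW26] develops it for matrix concentration. Our Lemmas 12 and 13(i) are versions of such estimates for the present model, and we do not claim their mechanism as new. See also [Tik26] on sparse embeddings.

Our main tools are a Hanson–Wright inequality in operator norm (Proposition 14) and an exact eigenvalue count (Proposition 15). Both hold at $np\gg\log(2r)$. The count combines a factorization in the spirit of Lehner [Leh99] with a continuity argument of the kind used for exact separation [BS99]. The bulk law comes from [MP67, PP09].

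**Similar Models.** Péché [Péc06] allowed growing rank for the GUE. The closest result is by Huang [Hua14], who treats rank $o(n)$ under orthogonal invariance or a uniform log-Sobolev inequality. Neither holds here, but we use his form of the eigenvector equations. The outlier map in Definition 2 is the one that free subordination gives for invariant models [BBCF17].

For inhomogeneous noise with largest entry standard deviation $\sigma_*$, [GLZ24] allows $r\sigma_*\sqrt{\log n}\to0$, while [GHLZ26] obtains sharp tail conditions at fixed rank. The universality bounds of [BvH24, BCSvH24] permit large rank, at the cost of higher powers of $\log n$ in the sparsity. The sequel [DFW26b] studies thresholding algorithms for one spike. For $nq\lesssim\log n$, the noise can have outliers of its own [ADK21, TY21].

### 1.3 Notation

Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and $u_i$ is any unit eigenvector of $X$ for $\lambda_i(X)$. We write $\|\cdot\|$ for the operator norm and $\|Z\|_{L^m}=(\mathbb E\|Z\|^m)^{1/m}$. We set $\operatorname{tr}=n^{-1}\operatorname{Tr}$, *whatever the size of the matrix*.

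The Cauchy transform of a law $\mu$ is $\int(z-x)^{-1}d\mu(x)$. For the semicircle law $\mu_{sc}$ it is denoted $G_{sc}$, and $G_{sc}(\omega+1/\omega)=1/\omega$ for $\omega>1$. Positive constants $c,C$ do not depend on $n,p,q,r$. "W.h.p." means with probability tending to one.

## 2 Model Setup

Fix $K\ge2$, and put $k=np$ and $d=nq$. Assumptions 1 and 2 hold throughout.

### 2.1 The Spikes

**Assumption 1 (Sparse Sub-Gaussian Spikes).** Let $1\le r\le Kn$, and let $v_j=\tilde v_j\odot b_j$ be entrywise products, $j\in[r]$. The vectors $\tilde v_j\in\mathbb R^n$ are i.i.d. Their coordinates are independent, centered, of variance one, and satisfy $\mathbb E\exp(\tilde v_{xj}^2/K^2)\le2$. The masks $b_j$ are independent of them and have i.i.d. $\operatorname{Ber}(p)$ entries. The strengths $K\ge\theta_1\ge\dots\ge\theta_r>0$ are deterministic and may depend on $n$. We set $\theta_i=0$ for $i>r$.

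### 2.2 The Noise

**Assumption 2 (Sparse Wigner Noise).** The symmetric matrices $W$ and $A$ have independent entries on and above the diagonal, and are independent of each other and of the spikes. The entries of $A$ are $\operatorname{Ber}(q)$. The off-diagonal and diagonal entries of $W$ have fixed centered laws of variances $1$ and $2$ respectively, with $\mathbb E\exp(W_{xy}^2/K^2)\le2$.

### 2.3 The Model

Let $Y$ be the $n\times r$ matrix with columns $y_j=v_j/\sqrt k$. The model is

$$X=Y\Theta Y^T+H,\qquad H=\frac{1}{\sqrt d}\,W\odot A .$$

### 2.4 The Tasks

**Definition 1.** A test *distinguishes* $X$ from $H$ if both error probabilities tend to zero. A unit vector $u$ *weakly recovers* $v_j$ if $|\langle u,v_j\rangle|\ge c\|v_j\|$ w.h.p.

## 3 Main Results

**Assumption 3 (Sparsity and Rank).** We have $d\to\infty$ and $k/\log(2r)\to\infty$. The measures $n^{-1}\sum_{j\le r}\delta_{\theta_j}$ converge weakly to a finite measure $\nu$.

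The last condition always holds along a subsequence, and $\nu=0$ exactly when $r=o(n)$.

**Definition 2 (Outlier Map).** For $\omega>\theta_+:=\max(\operatorname{supp}\nu\cup\{0\})$, let

$$\rho(\omega)=\omega+\frac1\omega+\int\frac{\omega t}{\omega-t}\,d\nu(t),\qquad\text{so that}\qquad \rho'(\omega)=1-\frac1{\omega^2}-\int\frac{t^2\,d\nu(t)}{(\omega-t)^2}.$$

The *threshold* is $\theta_c=\inf\{\omega>\theta_+:\rho'(\omega)>0\}\ge1$. Since $0<\rho'<1$ on $(\theta_c,\infty)$, the map $\rho$ extends continuously to $\theta_c$. Put $\lambda_+=\rho(\theta_c)$ and $\bar\rho(\theta)=\rho(\theta\vee\theta_c)$.

When $\nu=0$ we have $\theta_c=1$, and we write $\bar\rho_0$ for $\bar\rho$. Thus $\bar\rho_0(\theta)$ equals $\theta+1/\theta$ for $\theta>1$, and equals $2$ otherwise.

**Definition 3 (Merged Strengths).** Each eigenvalue $h>2$ of $H$ has a *noise strength* $\omega>1$, defined by $\omega+1/\omega=h$. Let $\theta_1^*\ge\theta_2^*\ge\cdots$ list the noise strengths together with $\theta_1,\dots,\theta_r$, with multiplicity, followed by zeros.

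**Theorem 4 (Growing Rank BBP: Eigenvalues).** *Under Assumption 3, for every $s=o(n)$,*

$$\max_{i\le s}\left|\frac{\lambda_i(X)}{\bar\rho(\theta_i^*)}-1\right|\xrightarrow{\mathbb P}0 .$$

*If moreover $d\gg\log n$, then $\max_{i\le s}|\lambda_i(X)-\bar\rho(\theta_i)|\xrightarrow{\mathbb P}0$.*

**Corollary 5 (Distinguishability).** *Suppose Assumption 3 holds, $d\gg\log n$ and $\theta_1\to\theta$. The test $\lambda_1>2+\epsilon$ distinguishes for some fixed $\epsilon>0$ if and only if $\theta>1$ or $\int t\,d\nu>0$.*

**Proof.** We have $\lambda_1(H)\to2$ by Lemma 11 and $\lambda_1(X)\to\bar\rho(\theta)$ by Theorem 4. Also $\bar\rho\ge2+\int t\,d\nu$, and $\bar\rho=\bar\rho_0$ if this integral vanishes. ∎

**Theorem 6 (Growing Rank BBP: Eigenvectors).** *Suppose Assumption 3 holds, and let $J\subset[r]$ be deterministic with $|J|=o(n)$.*

*(a) Fix $\epsilon>0$, and suppose $J$ contains the $o(n)$ indices with $\theta_j\ge\theta_c+\epsilon$. Call $i$ admissible if $\theta_i^*\ge\theta_c+2\epsilon$ and no noise strength lies within $\epsilon$ of $\theta_i^*$. Uniformly over admissible $i$,*

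$$\sum_{j\in J}\langle u_i,y_j\rangle^2=\rho'(\theta_i^*)+o_{\mathbb P}(1),\qquad \sum_{j\in J}(\theta_j-\theta_i^*)^2\langle u_i,y_j\rangle^2=o_{\mathbb P}(1).$$

*(b) Let $s=o(n)$ and $\epsilon_n\to0$. Uniformly over $i\le s$ with $\theta_i^*\le\theta_c+\epsilon_n$,*

$$\sum_{j\in J}\langle u_i,y_j\rangle^2\le\rho'(\theta_c+)+o_{\mathbb P}(1).$$

*Here $\rho'(\theta_c+)=0$ whenever $\theta_c>\theta_+$, and in particular when $r=o(n)$.*

If $d\gg\log n$, all noise strengths are $1+o_{\mathbb P}(1)$. Then (a) covers every $i$ with $\theta_i\ge\theta_c+2\epsilon$, with $\theta_i^*=\theta_i$, and (b) covers every $i\le s$ with $\theta_i\le\theta_c$.

**Corollary 7 (Weak Recovery).** *Suppose Assumption 3 holds and $d\gg\log n$. If $\theta_i-\theta_c$ and $\min_{j\ne i}|\theta_j-\theta_i|$ stay above a positive constant, then $\langle u_i,y_i\rangle^2=\rho'(\theta_i)+o_{\mathbb P}(1)$. Hence $u_i$ weakly recovers $v_i$.*

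**Proof.** The second limit in Theorem 6(a) removes the terms $j\neq i$ from the first, and $\|y_i\|\to1$ in probability. ∎

The next theorem replaces (1.1). It holds for each $n$ and needs no gaps between the strengths.

**Theorem 8 (Rates).** *For $\kappa>0$ there are $c,C>0$, depending only on $\kappa$ and $K$, with the following property. Let $t\ge1$ and suppose*

$$\Lambda:=\sqrt{\frac rn}+\sqrt{\frac{t+\log r}{np}}+\frac1{nq}\le c .$$

*With probability at least $1-\exp(-t)-\mathbb P(\lambda_1(H)>2+c)$, every $i$ with $\theta_i\ge1+\kappa$ satisfies*

$$\Big|\lambda_i(X)-\theta_i-\frac1{\theta_i}\Big|+\Big|\sum_{j\le r}\langle u_i,y_j\rangle^2-1+\frac1{\theta_i^2}\Big|+\Big(\sum_{j\le r}(\theta_j-\theta_i)^2\langle u_i,y_j\rangle^2\Big)^{1/2}\le C\Lambda .$$

When $k\lesssim\log r$, the norms of the spikes no longer concentrate uniformly. For bounded priors, this is the only correction needed in a wide range.

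**Theorem 9 (Very Sparse Spikes).** *Suppose $|\tilde v_{xj}|\le K$, $d\gg\log n$, $r=o(n)$ and $k\log(n/r)\gg\log(2r)$. Let $\hat\theta_1\ge\hat\theta_2\ge\cdots$ list the numbers $\theta_j\|y_j\|^2$, followed by zeros. Then, for every $s=o(n)$,*

$$\max_{i\le s}\big|\lambda_i(X)/\bar\rho_0(\hat\theta_i)-1\big|\xrightarrow{\mathbb P}0 .$$

If $r\le n^{1-c}$, the condition on $k$ follows from $k\to\infty$ alone.

**Corollary 10 (Sharpness).** *Let the $\tilde v_{xj}$ be uniform signs, and let all strengths equal a fixed $\theta$. Suppose $k\to\infty$ and $d\gg\log n$.*

*(a) If $r=o(n)$ and $k/\log r\to\beta\in(0,\infty)$, then $\lambda_1(X)\xrightarrow{\mathbb P}\bar\rho_0(\alpha_\beta\theta)$, where $\alpha_\beta>1$ solves $\alpha\log\alpha-\alpha+1=1/\beta$.*

*(b) For $\theta>1$, we have $\lambda_1(X)\xrightarrow{\mathbb P}\theta+1/\theta$ if and only if $r=o(n)$ and $k\gg\log(2r)$.*

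**Proof.** (a) The variables $k\|y_j\|^2$ are independent $\operatorname{Bin}(n,p)$, and $p\to0$. For $\alpha>1$, Stirling's formula gives $\mathbb P(\|y_j\|^2\ge\alpha)=\exp(-k(\alpha\log\alpha-\alpha+1+o(1)))$. Hence $\max_j\|y_j\|^2\to\alpha_\beta$ in probability, and Theorem 9 applies.

(b) Sufficiency is Theorem 4. Suppose $\log(2r)\ge2ck$ along a subsequence. Keeping only $\lfloor\exp(ck)\rfloor\le\sqrt{2r}$ spikes cannot increase $\lambda_1$, and (a) then gives a limit above $\theta+1/\theta$. Suppose instead that $k\gg\log(2r)$ and $r/n\to\gamma>0$ along a subsequence. Then $\theta_c\ge\theta$, and Theorem 4 gives the limit $\rho(\theta_c)>\theta+1/\theta$. ∎

## 4 Numerical Illustration

The following values are computed from the limit formulas, for $d\gg\log n$.

Take $k\gg\log n$ and one spike of strength $3$. On its own, it gives an outlier at $10/3$ with squared overlap $8/9$. Adding $3n/4$ spikes of strength $1$ moves the threshold to $\theta_c=2$ and the edge to $\lambda_+=4$. The outlier moves to $107/24$, and its squared overlap drops to $101/144$.

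For sign spikes of equal strength with $r=o(n)$ and $k\sim\log r\to\infty$, we have $\alpha_1=\mathrm e$. Outliers then appear as soon as $\theta>1/\mathrm e$.

Finally, let all strengths equal $\theta>1$. For small $\gamma=\lim r/n$, Theorem 4 shifts $\lambda_1$ by about $2\sqrt{\gamma(\theta^2-1)}$. For large $\beta$, Corollary 10 shifts it by about $(\theta-1/\theta)\sqrt{2/\beta}$. So the terms $\sqrt{r/n}$ and $\sqrt{\log r/(np)}$ in Theorem 8 have the correct order.

## 5 Future Directions

We do not identify the limit when $k\asymp\log r$ and either $r\asymp n$ or the prior is unbounded. Individual rows of $Y$ may then contribute outliers. We also do not treat bounded $d$ or the fluctuations of a growing family of outliers.

## 6 Preliminary Lemmas

### 6.1 Spectrum of the Sparse Wigner Matrix

**Lemma 11.** *(i) If $d\gg\log n$, then $\lambda_1(H)\to2$ and $\lambda_n(H)\to-2$ in probability.*

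*(ii) Suppose $f,f',\dots,f^{(5)}\in L^2(\mathbb R)$ and $f'\in L^1(\mathbb R)$. For $m\ge1$,*

$$\Big\|\operatorname{tr}f(H)-\int f\,d\mu_{sc}\Big\|_{L^m}\le C_f\big(1/d+\sqrt{m/n}\big),$$

*where $C_f$ depends only on $K$ and these norms. In particular, the empirical spectral law of $H$ tends to $\mu_{sc}$ in probability if $d\to\infty$.*

Part (ii) is proved in Appendix A.1, and it gives one direction of (i). The other is the tail bound of [AB23], in the form of [DFW26a, Lemma 9], applied to $\pm W$.

### 6.2 Creation Operators for the Spike Matrix

Consider square-integrable vector-valued functions $\phi$ of $Y$, with $\|\phi\|^2=\mathbb E|\phi|^2$. For $e=(x,j)\in[n]\times[r]$, let $P_e$ average over $Y_e$, and let $Q_e=1-P_e$. The orthogonal Hoeffding decomposition is

$$\phi=\sum_F\phi_F,\qquad\phi_F=\prod_{e\in F}Q_e\prod_{e\notin F}P_e\,\phi .$$

Call $|F|$ the *order* of $\phi_F$, and let $\mathcal H_\ell$ be the span of the components of order at most $\ell$. Then

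$$\sum_e\|Q_e\phi\|^2\le\ell\|\phi\|^2\qquad(\phi\in\mathcal H_\ell).\tag{6.1}$$

Put $\mathsf c_e=\sqrt n\,Y_eP_e$. Since $Y_e$ has mean $0$ and variance $1/n$,

$$\mathsf c_e^*\mathsf c_e=P_e,\qquad \mathsf c_e\mathsf c_e^*\preceq Q_e,\qquad Y_e=n^{-1/2}(\mathsf c_e+\mathsf c_e^*)+Q_eY_eQ_e .$$

Operators with different indices commute. With matrix units $E_{xj}$, define $\mathsf C=n^{-1/2}\sum E_{xj}\mathsf c_{xj}$ and $\mathsf D=n^{-1/2}\sum E_{jx}\mathsf c_{xj}$. As a multiplication operator,

$$Z:=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}=\mathsf L+\mathsf L^*+\mathsf N,\qquad \mathsf L=\begin{pmatrix}0&\mathsf C\\\mathsf D&0\end{pmatrix},\tag{6.2}$$

where $\mathsf N$ collects the terms $Q_eY_eQ_e$. The operator $\mathsf L$ raises order by one, $\mathsf L^*$ lowers it by one, and $\mathsf N$ preserves each Hoeffding subspace.

**Lemma 12.** *Let $\phi\in\mathcal H_\ell$.*

*(i) For deterministic symmetric $B$, we have $\|(\mathsf C^*B\mathsf C-\operatorname{tr}B)\phi\|\le\frac{3\ell}n\|B\|\|\phi\|$. The same holds for $\mathsf D$.*

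*(ii) If $|\tilde v_{xj}|\le L$, then $\|\mathsf N\phi\|\le L\sqrt{\ell/k}\,\|\phi\|$. For a standard Gaussian prior, this holds with $L=\sqrt6$ when $\phi$ is a polynomial in $Y$ of degree at most $\ell$.*

**Proof.** (i) The operator preserves $\mathcal H_\ell$, so it suffices to test against $\psi\in\mathcal H_\ell$. From $\mathsf c_e^*\mathsf c_f=\mathsf c_f\mathsf c_e^*+\mathbf 1_{e=f}(1-Q_e-\mathsf c_e\mathsf c_e^*)$ we get

$$n\langle\psi,(\mathsf C^*B\mathsf C-\operatorname{tr}B)\phi\rangle=\sum_{i,j,x,x'}B_{xx'}\langle \mathsf c_{x'j}^*\psi_i,\mathsf c_{xi}^*\phi_j\rangle-\sum_{x,j}B_{xx}\langle\psi_j,(Q_{xj}+\mathsf c_{xj}\mathsf c_{xj}^*)\phi_j\rangle .$$

For fixed $i,j$, the first sum has absolute value at most

$$\|B\|\Big(\sum_{x}\|Q_{xj}\psi_i\|^2\Big)^{1/2}\Big(\sum_x\|Q_{xi}\phi_j\|^2\Big)^{1/2}.$$

Cauchy–Schwarz in $(i,j)$ and (6.1) bound the total by $\ell\|B\|\|\psi\|\|\phi\|$. By (6.1), the second sum is at most twice this. Exchanging rows and columns gives the claim for $\mathsf D$.

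(ii) Let $Z_F$ be $Z$ with $Y_e$ set to zero for $e\notin F$. Then $\mathsf N\phi_F=(Z_F\phi_F)_F$ and $\|Z_F\|^2\le\sum_{e\in F}Y_e^2$. Hence

$$\|\mathsf N\phi\|^2\le\frac1k\sum_F\sum_{e\in F}\mathbb E\big[\tilde v_e^2|\phi_F|^2\big],$$

which settles the bounded case.

In the Gaussian case, condition on the masks. Each $\phi_F$ is then a polynomial of degree at most $\ell$ in $\tilde v$. Integration by parts gives $\mathbb E\tilde v_e^2|\phi_F|^2\le2\mathbb E|\phi_F|^2+4\mathbb E|\partial_e\phi_F|^2$. The Hermite expansion gives $\sum_e\mathbb E|\partial_e\phi_F|^2\le\ell\,\mathbb E|\phi_F|^2$. So the inner sum is at most $6\ell\|\phi_F\|^2$. ∎

### 6.3 Hanson–Wright Inequality in Operator Norm

We use the following comparison [LT91, Lemma 4.6]. Suppose $(\eta_e)$ and $(\xi_e)$ are families of independent symmetric variables with $\mathbb P(|\eta_e|>t)\le C_0\mathbb P(|\xi_e|>t)$ for all $t>0$, where $C_0\ge1$. Then $\|N(\eta)\|_{L^m}\le C_0\|N(\xi)\|_{L^m}$ for every seminorm $N$ and $m\ge1$.

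Let the $\zeta_e$ be independent of each other and of the masks, with $\mathbb P(|\zeta_e|>t)\le2\pi_0\exp(-t^2/K_0^2)$ for some $\pi_0\le1$. Symmetrization and the comparison give

$$\big\|N\big((b_e(\zeta_e-\mathbb E\zeta_e))_e\big)\big\|_{L^m}\le CK_0\big\|N\big((b'_eg_e)_e\big)\big\|_{L^m},\tag{6.3}$$

with independent $b'_e\sim\operatorname{Ber}(\pi_0p)$ and standard Gaussians $g_e$.

For an integer $m\ge\log(2r)$, set

$$\delta_m=\sqrt{r/n}+\sqrt{m/k},\qquad \eta_m=\sup\big\{\|U^TY\|_{L^{2m}}:U\in\mathbb R^{n\times r},\ \|U\|\le1\big\}.$$

**Lemma 13.** *(i) $\eta_m\le C\delta_m$. (ii) Under the hypotheses of Theorem 9, $\eta_m\to0$ for $m=\lceil\log(2r)\rceil$.*

**Proof.** The $2r\times2r$ matrix $Z_U=(U\oplus I_r)^TZ(U\oplus I_r)$ has norm $\|U^TY\|$. With coordinate vectors $\mathbf e_a$,

$$\mathbb E\|U^TY\|^{2m}\le\mathbb E\operatorname{Tr}Z_U^{2m}=\sum_{a\le2r}\mathbb E|Z_U^m\mathbf e_a|^2,\tag{6.4}$$

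and $(2r)^{1/2m}\le2$. Split $Z_U$ according to (6.2). Its raising part has blocks $U^T\mathsf C$ and $\mathsf DU$. By Lemma 12(i) with $B=UU^T$ and $B=I_r$, this part and its adjoint have norm at most $\sigma=\sqrt{(r+3m)/n}$ on $\mathcal H_m$.

(i) Each $Z_U^j\mathbf e_a$ is a polynomial of degree at most $j$. For the Gaussian prior, Lemma 12(ii) therefore gives $\|Z_U^m\mathbf e_a\|\le(2\sigma+\sqrt{6m/k})^m$. Since $k\le n$, (6.4) proves the claim for this prior. The general case follows from (6.3) with $\pi_0=1$.

(ii) The hypotheses give $\sigma\to0$ and $m/k=o(\log(1/\sigma))$. Expand $Z_U^m\mathbf e_a$ into $3^m$ words. A word with $um$ raising letters, $0\le u\le1$, never leaves $\mathcal H_{um}$. Its norm is thus at most $w(u)^m$, where

$$w(u)=\sigma^u\big(\sigma+K\sqrt{um/k}\big)^{1-u}.$$

For $u\ge1/2$, we have $w(u)^2\le\sigma(1+K\sqrt{m/k})\to0$. For $u\le1/2$, use $\sigma^u\le\sigma^{u(1-u)}$ and $\sigma^u\sqrt u\le(\log(1/\sigma))^{-1/2}$ to obtain

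$$w(u)\le\Big(\sigma+K\sqrt{\tfrac{m}{k\log(1/\sigma)}}\Big)^{1-u}.$$

Hence $\sup_uw(u)\to0$, and (6.4) applies. ∎

Let $S=\operatorname{diag}(1\vee\|y_j\|)$ and $\hat Y=YS^{-1}$. For an $n\times r$ matrix $V$, define

$$\Delta_B(V)=V^TBV-\operatorname{diag}\Big(\sum_xB_{xx}V_{xj}^2\Big)_{j\le r}.$$

**Proposition 14.** *Let $B$ be deterministic and symmetric with $\|B\|\le1$, and let $m\ge\log(2r)$. Then*

$$\|\Delta_B(\hat Y)\|_{L^{2m}}\le C(\eta_m+\eta_m^2).\tag{6.5}$$

*If also $m\le k$, then*

$$\|Y^TBY-(\operatorname{tr}B)I_r\|_{L^m}\le C\delta_m .\tag{6.6}$$

**Proof.** Write $D_{\mathcal S}$ for the coordinate projection onto a set $\mathcal S$.

**Off-Diagonal Concentration.** For a uniformly random subset $\mathcal S\subset[r]$, the off-diagonal part $O_B$ of $\hat Y^TB\hat Y$ equals $4\,\mathbb E_{\mathcal S}[D_{\mathcal S}\hat Y^TB\hat YD_{\mathcal S^c}]$. The matrix in brackets has norm at most $\|D_{\mathcal S}Y^TU\|$, where $U=B\hat YD_{\mathcal S^c}$ is independent of the columns in $\mathcal S$. Conditioning on $U$ gives

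$$\|O_B\|_{L^{2m}}\le4\eta_m\|\hat Y\|_{L^{2m}}.$$

The columns of $\hat Y$ have norm at most one, so $\|\hat Y\|^2\le1+\|O_I\|$. Thus $x=\|\hat Y\|_{L^{2m}}$ satisfies $x^2\le1+4\eta_mx$, and $x\le1+4\eta_m$.

**Diagonal Concentration.** For a uniformly random subset $\mathcal S\subset[n]$, the $j$-th diagonal entry of $\Delta_B(\hat Y)$ is $4\,\mathbb E_{\mathcal S}\langle D_{\mathcal S}\hat y_j,BD_{\mathcal S^c}\hat y_j\rangle$. The inner product has absolute value at most $|\langle y_j,u\rangle|$, where

$$u=D_{\mathcal S}BD_{\mathcal S^c}y_j/(1\vee\|D_{\mathcal S^c}y_j\|).$$

This vector has norm at most one, is supported on $\mathcal S$, and is independent of $D_{\mathcal S}y_j$. Each diagonal entry therefore has $L^{2m}$ norm at most $4\eta_m$. Taking the maximum over $j$ costs a factor $r^{1/2m}\le2$. This proves (6.5).

**Removing the Normalization.** For $l\ge1$ we have $\sum_x\mathbb EY_{xj}^{2l}\le2\,l!\,K^{2l}k^{1-l}$. For $m\le k$, Bernstein's inequality then gives

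$$\Big\|\max_j\Big|\sum_xB_{xx}Y_{xj}^2-\operatorname{tr}B\Big|\Big\|_{L^{2m}}\le C\sqrt{m/k}.$$

The case $B=I$ shows that $\|S^2\|_{L^{2m}}\le C$. Since $\Delta_B(Y)=S\Delta_B(\hat Y)S$ and $\delta_m\le C$, Cauchy–Schwarz, (6.5) and Lemma 13(i) give (6.6). ∎

Taking $B=I$ and $m=\lfloor k\rfloor$ in (6.6) and using Markov's inequality, we obtain

$$k\gg\log(2r)\quad\Longrightarrow\quad \mathbb E\|Y\|\le C\text{ for large }n,\ \text{ and }\ \|Y\|\le C\text{ w.h.p.}\tag{6.7}$$

### 6.4 Exact Eigenvalue Count

When $r\asymp n$, the error in (6.6) does not vanish. The next result covers all ranks.

**Proposition 15.** *Suppose $k\gg\log(2r)$, and fix $K_1>1$. Let $M_1$ and $M_2$ be deterministic invertible symmetric matrices of sizes $n$ and $r$, with*

$$\|M_1\|,\|M_2\|\le K_1,\qquad\operatorname{tr}(M_1^2)\operatorname{tr}(M_2^2)\le1-1/K_1 .$$

*Then w.h.p. the matrix*

$$\begin{pmatrix}M_1^{-1}+\operatorname{tr}M_2&-Y\\-Y^T&M_2^{-1}+\operatorname{tr}M_1\end{pmatrix}\tag{6.8}$$

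*is invertible and has as many negative eigenvalues as $M=M_1\oplus M_2$.*

**Proof.** Put $R=|M|^{1/2}$, $\Sigma=\operatorname{sgn}M$ and $\Xi=(\operatorname{tr}M_2)I_n\oplus(\operatorname{tr}M_1)I_r$. Consider the path

$$\Phi_t=\Sigma-tRZR+t^2R\,\Xi R,\qquad0\le t\le1 .$$

It starts at $\Sigma$, and $R^{-1}\Phi_1R^{-1}$ is (6.8). So it suffices to show that w.h.p. every $\Phi_t$ is invertible. By (6.7), the path is $C$-Lipschitz w.h.p. Using a finite net, it is enough to find $c_0>0$ such that, for each fixed $t$, w.h.p. $\Phi_t$ has no eigenvalue in $[-c_0,c_0]$.

Assume first that $|\tilde v_{xj}|\le L$ for a fixed $L$. Choose integers $m$ with $\log(2r)\ll m\ll k$.

**Factorization.** Let $\mathsf T=t\Sigma R\mathsf LR$. By (6.2),

$$(1-\mathsf T)^*\Sigma(1-\mathsf T)=\Phi_t+tR\mathsf NR+t^2R(\mathsf L^*M\mathsf L-\Xi)R .\tag{6.9}$$

Since $\mathsf L^*M\mathsf L=\mathsf D^*M_2\mathsf D\oplus\mathsf C^*M_1\mathsf C$, Lemma 12 shows that the last two terms have norm $o(1)$ on $\mathcal H_{2m}$.

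Let $\Pi$ be the projection onto $\mathcal H_{2m+1}$. Lemma 12(i) also gives

$$\|\Pi M_1\mathsf C\|^2\le\operatorname{tr}M_1^2+o(1),\qquad\|\Pi M_2\mathsf D\|^2\le\operatorname{tr}M_2^2+o(1).$$

These two operators are the off-diagonal blocks of $\Pi M\mathsf L$, so $\|(\Pi M\mathsf L)^2\|\le1-c$. From

$$(\Pi\mathsf T)^j=t^j\Sigma R\,\Pi\mathsf L(\Pi M\mathsf L)^{j-1}R$$

we get $\sum_j\|(\Pi\mathsf T)^j\|\le C$. Thus $1-\Pi\mathsf T$ and its inverse have norm at most $C$ on $\mathcal H_{2m+1}$.

On $\mathcal H_{2m}$, the left side of (6.9) agrees with $(1-\Pi\mathsf T)^*\Sigma(1-\Pi\mathsf T)$. For large $n$, therefore,

$$c_1\|\phi\|\le\|\Phi_t\phi\|\le C_1\|\phi\|\qquad(\phi\in\mathcal H_{2m}),\tag{6.10}$$

where $c_1\le1/2$ and $C_1\ge1$ depend only on $K$ and $K_1$, and not on $L$ or $t$.

**From Operators to Matrices.** Let $\Gamma=I-\Phi_t^2/C_1^2$. By (6.10), its compression to $\mathcal H_{2m}$ lies between $0$ and $\varrho=1-c_1^2/C_1^2$. Since $\Gamma^j\mathbf e_a\in\mathcal H_{2j}$, induction gives $\mathbb E|\Gamma^m\mathbf e_a|^2\le\varrho^{2m}$.

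Suppose $\Phi_tu=\lambda u$ with $|u|=1$ and $|\lambda|\le c_1/2$. Then

$$|\Gamma^m\mathbf e_a|\ge\tilde\varrho^{\,m}|u_a|,\qquad\tilde\varrho=1-c_1^2/(4C_1^2)>\varrho .$$

If $r\ge\sqrt n$, sum the squares over all $n+r\le2r^2$ coordinates. By Markov's inequality, such a $u$ exists with probability at most $2r^2(\varrho/\tilde\varrho)^{2m}=o(1)$.

If $r<\sqrt n$, then $\operatorname{tr}M_2=o(1)$, so the upper left block of $\Phi_t$ is $\operatorname{sgn}M_1+o(1)$. Write $u=(u',u'')\in\mathbb R^n\oplus\mathbb R^r$. On $\{\|Y\|\le C\}$, the first block of the eigenvalue equation gives $|u'|\le C|u''|$, and hence $|u''|\ge c$. Summing over the last $r$ coordinates bounds the probability by $Cr(\varrho/\tilde\varrho)^{2m}+o(1)=o(1)$.

**Truncation.** For a general prior, put $\zeta_e=\tilde v_e\mathbf 1_{|\tilde v_e|>L}$ with $L$ large, and write

$$\tilde v_e=\varsigma_e\tilde v_e'+(\zeta_e-\mathbb E\zeta_e).$$

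Here $\tilde v'_e$ is bounded and centered, with variance one and sub-Gaussian constant at most $CK$. The scalar $\varsigma_e$ satisfies $|\varsigma_e-1|\le\|\zeta_e\|_{L^2}$. Let $Y'$ be built from $\tilde v'$ with the same masks.

We have $\mathbb P(|\zeta_e|>x)\le2\pi_0\exp(-x^2/2K^2)$ with $\pi_0=\exp(-L^2/2K^2)$. In particular, $|\varsigma_e-1|\le C\sqrt{\pi_0}$. Apply (6.3) to $\zeta_e$ and, separately, to $(\varsigma_e-1)\tilde v_e'$. Then (6.7), at densities $\pi_0p$ and $p$, gives

$$\limsup_n\mathbb E\|Y-Y'\|\le C\sqrt{\pi_0}.$$

The bounded case applies to $Y'$. So the probability that $\Phi_t$ has an eigenvalue in $[-c_1/4,c_1/4]$ has limit superior at most $C\sqrt{\pi_0}$. Letting $L\to\infty$ completes the proof. ∎

### 6.5 Convergence of the Bulk

We use the following theorem of [MP67, PP09]. Suppose deterministic symmetric matrices $H_n$ have a limiting spectral law with Cauchy transform $G_0$. Let the $y_j$ be i.i.d. and centered, with $\mathbb Ey_jy_j^T=I/n$ and $\sup_{\|B\|\le1}\operatorname{Var}(y_j^TBy_j)\to0$. If $n^{-1}\sum_j\delta_{\theta_j}\to\nu$, then the spectral law of $H_n+\sum_j\theta_jy_jy_j^T$ converges in probability to a deterministic law. Its Cauchy transform is determined by

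$$G(z)=G_0\Big(z-\int\frac{t\,d\nu(t)}{1-tG(z)}\Big),\qquad\operatorname{Im}z>0 .\tag{6.11}$$

**Lemma 16.** *Under Assumption 3, the spectral law of $X$ converges in probability to a compactly supported law $\mu$ that depends only on $\nu$. Its right edge is $\lambda_+$, and its Cauchy transform satisfies $G(\rho(\omega))=1/\omega$ for $\omega>\theta_c$.*

**Proof.** The variance condition is (6.6) with $r=1$ and $m=2$. Conditioning on $H$ and using Lemma 11, we obtain (6.11) with $G_0=G_{sc}$. The support is compact by (6.7) and Weyl's inequality.

Put $\Omega=1/G$. Since $G_{sc}(w)+1/G_{sc}(w)=w$, equation (6.11) gives $z=\rho(\Omega(z))$. Taking imaginary parts,

$$\frac{\operatorname{Im}z}{\operatorname{Im}\Omega(z)}=1-\frac1{|\Omega(z)|^2}-\int\frac{t^2\,d\nu(t)}{|\Omega(z)-t|^2}.$$

Let $x_0=\max\operatorname{supp}\mu$. On $(x_0,\infty)$ we have $\Omega'>0$, and the range of $\Omega$ is an interval $(\omega_0,\infty)$. Letting $z$ approach $(x_0,\infty)$ and using Fatou's lemma, we find

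$$\omega^{-2}+\int t^2(\omega-t)^{-2}\,d\nu(t)<1\qquad(\omega>\omega_0).$$

Integrating in $\omega$ over compact intervals shows that $\nu((\omega_0,\infty))=0$, because $(\omega-t)^{-2}$ is not integrable near $t$. Hence $\omega_0\ge\theta_c$, and $\rho$ inverts $\Omega$ on $(x_0,\infty)$. In particular, $x_0=\rho(\omega_0)$.

If $\omega_0>\theta_c$, then $\rho$ has an analytic local inverse at $\omega_0$. This continues $G$ analytically across $x_0$, with real values on the real axis. By Stieltjes inversion, that contradicts $x_0\in\operatorname{supp}\mu$. So $\omega_0=\theta_c$. ∎

## 7 Proofs of Main Results

### 7.1 Distinguishability Proof

**Proof of Theorem 4.** By Lemma 11, after passing to subsequences and conditioning, we may treat $H$ as deterministic with spectral law tending to $\mu_{sc}$. Fix $\omega>\theta_c$ and put $w=\omega+1/\omega$. Take $\epsilon>0$ with $\omega-\epsilon>\theta_c$ and $w-\epsilon>2$.

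**Opening a Gap.** Move the strengths in $(\omega-\epsilon,\omega]$ to $\omega-\epsilon$, and those in $(\omega,\omega+\epsilon)$ to $\omega+\epsilon$. Move the eigenvalues of $H$ away from $w$ in the same manner, keeping the eigenvectors. Call the results $\Theta'$ and $H'$, and let $X'=Y\Theta'Y^T+H'$. Only $o(n)$ numbers move, so the limits $\nu$ and $\mu_{sc}$ are unchanged. By (6.7), $\|X-X'\|\le C\epsilon$ w.h.p.

**Counting.** Let $M_1=(w-H')^{-1}$. Then

$$\operatorname{tr}M_1\to\frac1\omega,\qquad\operatorname{tr}M_1^2\to\frac1{\omega^2-1}.$$

Let $M_2=(\Theta'^{-1}-\operatorname{tr}M_1)^{-1}$. For large $n$, this matrix is bounded, and its $j$-th entry is negative exactly when $\theta_j>\omega$. Moreover,

$$z_n:=w+\operatorname{tr}M_2\to\rho(\omega),\qquad \operatorname{tr}(M_1^2)\operatorname{tr}(M_2^2)\to\frac1{1-\omega^{-2}}\int\frac{t^2\,d\nu(t)}{(\omega-t)^2}.$$

The last limit is less than one because $\rho'(\omega)>0$. So Proposition 15 applies, and (6.8) becomes

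$$\begin{pmatrix}z_n-H'&-Y\\-Y^T&\Theta'^{-1}\end{pmatrix}.$$

The lower right block is positive definite, and its Schur complement is $z_n-X'$. Hence w.h.p.

$$\#\{i:\lambda_i(X')>z_n\}=\#\{i:\lambda_i(H)>w\}+\#\{j:\theta_j>\omega\}=\#\{i:\theta_i^*>\omega\}.$$

**Convergence.** We apply Lemma 17 (Appendix A.2) with $\vartheta_i=\theta_i^*$. Since $\epsilon$ was arbitrary, the count gives its condition (i). Lemma 16 gives (ii).

For (iii), note that $\lambda_i(H)\ge0$ for $i\le s$ and large $n$. Hence $|\theta_i^*-\lambda_i(H)|\le K+2$. Also $\max_i|\lambda_i(X)-\lambda_i(H)|\le C$ w.h.p., by (6.7). This proves the first assertion.

If $d\gg\log n$, Lemma 11(i) gives $\theta_i\le\theta_i^*\le\theta_i\vee(1+o_{\mathbb P}(1))$ uniformly in $i$. As $\theta_c\ge1$, the second assertion follows. ∎

We will also use a standard consequence of the Schur complement. For $z>\lambda_1(H)$ and $R(z)=(z-H)^{-1}$,

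$$\#\{i:\lambda_i(X)>z\}=\#\{i:\lambda_i(\Theta^{1/2}Y^TR(z)Y\Theta^{1/2})>1\}.\tag{7.1}$$

Below, $\chi$ is a smooth function on $\mathbb R$ that equals $1/x$ outside a sufficiently small fixed neighborhood of zero.

**Proof of Theorem 9.** Fix $\omega>1$ and put $z=\omega+1/\omega$. We first show that

$$\max_x|R(z)_{xx}-1/\omega|\xrightarrow{\mathbb P}0 .\tag{7.2}$$

Let $H^{(x)}$ be $H$ without row and column $x$, and let $h_x$ be column $x$ without its diagonal entry. Put $B_x=\chi(z-H^{(x)})$. By Lemma 11(i), w.h.p.

$$1/R(z)_{xx}=z-H_{xx}-h_x^TB_xh_x\qquad\text{for all }x.$$

Condition on $H^{(x)}$, pad $B_x$ with a zero row and column, and apply (6.6) with one column, density $q$ and $m=\lceil\log n\rceil$. Taking the maximum over $x$ costs a factor $n^{1/m}\le3$, so $\max_x|h_x^TB_xh_x-\operatorname{tr}B_x|\to0$ in probability. By interlacing and Lemma 11(ii), $\operatorname{tr}B_x\to1/\omega$ uniformly in $x$. Also $\max_x|H_{xx}|=O_{\mathbb P}(\sqrt{\log n/d})$. This proves (7.2).

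Now condition on $H$. Lemma 13(ii), (6.5) and (7.2) give

$$\big\|\hat Y^TR(z)\hat Y-\omega^{-1}\operatorname{diag}(\|\hat y_j\|^2)\big\|\xrightarrow{\mathbb P}0 .$$

Multiply on both sides by $S\Theta^{1/2}$, and note that $S^2\Theta\preceq\operatorname{diag}(\theta_j\|y_j\|^2)+K$. By monotonicity of eigenvalues, for each small $\epsilon>0$, w.h.p.

$$\big|\lambda_i(\Theta^{1/2}Y^TR(z)Y\Theta^{1/2})-\hat\theta_i/\omega\big|\le\epsilon(\hat\theta_i+K)\qquad\text{for all }i\le r.$$

Together with (7.1), this gives condition (i) of Lemma 17 for $\nu=0$ and $\vartheta_i=\hat\theta_i$. Condition (ii) follows from $X\succeq H$ and the semicircle law.

The same argument with $I$ in place of $R(z)$ gives $|\lambda_i(Y\Theta Y^T)-\hat\theta_i|\le\epsilon(\hat\theta_i+K)$ for all $i$, w.h.p. Since $\|H\|\le3$ w.h.p., condition (iii) holds as well. ∎

### 7.2 Recovery Proof

**Proof of Theorem 6.** Let $Y_J$ and $\Theta_J$ be the submatrices indexed by $J$, and put $B=X-Y_J\Theta_JY_J^T$. This matrix is independent of $Y_J$. It is a model of the same kind, with the same $H$ and $\nu$, so Theorem 4 and Lemma 16 apply to it. (If $B=H$, their conclusions follow from the semicircle law.) Conditioning on $B$ and using (6.6) with $m=\lceil\log(2r)\rceil$, we get

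$$\Big\|Y_J^Tf(B)Y_J-\Big(\int f\,d\mu\Big)I\Big\|\xrightarrow{\mathbb P}0\tag{7.3}$$

for every bounded continuous $f$.

**Above the Threshold.** Choose $s=o(n)$ with $\theta_s^*<\theta_c+\epsilon$ w.h.p. Let $i$ be admissible, and write $\theta=\theta_i^*\le K$ and $\lambda=\lambda_i(X)$. Every merged strength of $B$ is at least $\epsilon$ away from $\theta$, and $\rho'\ge c$ on $[\theta_c+\epsilon,\infty)$. Theorem 4, applied to $X$ and to $B$, therefore shows that w.h.p.

$$\operatorname{dist}(\lambda,\operatorname{spec}B\cup\operatorname{supp}\mu)\ge c$$

for all admissible $i$ at once. It also gives $\lambda=\rho(\theta)+o_{\mathbb P}(1)$ uniformly.

Apply (7.3) to $\chi(z-\cdot)$ and its square. By (6.7) and a finite net, the convergence is uniform for real $z$ in a compact set. Differentiating $G(\rho(\omega))=1/\omega$ then yields

$$Y_J^T(\lambda-B)^{-1}Y_J=\frac I\theta+O(\delta),\qquad Y_J^T(\lambda-B)^{-2}Y_J=\frac I{\theta^2\rho'(\theta)}+O(\delta),\tag{7.4}$$

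in operator norm, with $\delta=o_{\mathbb P}(1)$ uniformly in $i$.

Put $\alpha=Y_J^Tu_i$. From $u_i=(\lambda-B)^{-1}Y_J\Theta_J\alpha$ we obtain

$$\alpha=Y_J^T(\lambda-B)^{-1}Y_J\,\Theta_J\alpha,\qquad 1=(\Theta_J\alpha)^TY_J^T(\lambda-B)^{-2}Y_J\,(\Theta_J\alpha).$$

By (7.4), the second identity gives $\|\Theta_J\alpha\|^2=\theta^2\rho'(\theta)+O(\delta)$. The first then gives

$$\|(\theta-\Theta_J)\alpha\|=O(\delta),\qquad\|\alpha\|^2=\rho'(\theta)+O(\delta).\tag{7.5}$$

This proves (a).

**Below the Threshold.** Fix $\eta>0$, and put $z=\lambda_++\mathrm i\eta$ and $\mathcal G=Y_J^T(z-B)^{-1}Y_J$. Recall that $\Omega=1/G$. The resolvent identity and (7.3) give

$$Y_J^T(z-X)^{-1}Y_J=(I-\mathcal G\Theta_J)^{-1}\mathcal G=(\Omega(z)-\Theta_J)^{-1}+o_{\mathbb P}(1).$$

For the indices in (b), Theorem 4 gives $\lambda_i(X)=\lambda_++o_{\mathbb P}(1)$ uniformly. Since $-\operatorname{Im}(z-X)^{-1}\succeq\eta|z-\lambda_i(X)|^{-2}u_iu_i^T$, it follows that

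$$\|Y_J^Tu_i\|^2\le\frac{\eta}{\operatorname{Im}\Omega(z)}+o_{\mathbb P}(1).$$

The reciprocal Cauchy transform has a Nevanlinna representation $\Omega(z)=z-a-\int(z-x)^{-1}d\tau(x)$, with $a\in\mathbb R$ and $\tau$ a finite positive measure on $(-\infty,\lambda_+]$. Therefore

$$\frac{\operatorname{Im}\Omega(z)}\eta=1+\int\frac{d\tau(x)}{(\lambda_+-x)^2+\eta^2}\ge\Omega'(\lambda_++\eta)=\frac1{\rho'(\Omega(\lambda_++\eta))}.$$

Letting $\eta\downarrow0$ proves (b). ∎

**Proof of Theorem 8.** Choose $c_*>0$ with $2+3c_*\le\bar\rho_0(1+\kappa)$, and let $\mathcal I=[2+2c_*,K+2]$. Take $\chi(x)=1/x$ for $|x|\ge c_*$. Put $m=\lceil t+\log(2r)\rceil$, which is at most $k$ when $c$ is small. For $f\in\{\chi,\chi^2\}$, define

$$\mathcal E_f(z)=Y^Tf(z-H)Y-\Big(\int f(z-x)\,d\mu_{sc}(x)\Big)I .$$

By (6.6) and Lemma 11(ii), both $\mathcal E_f(z)$ and $\mathcal E_f'(z)$ have $L^m$ norm at most $C\Lambda$. For any $z_0\in\mathcal I$,

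$$\sup_{\mathcal I}\|\mathcal E_f\|\le\|\mathcal E_f(z_0)\|+\int_{\mathcal I}\|\mathcal E_f'(z)\|\,dz .$$

By the inequalities of Minkowski and Markov, both suprema are at most $C\Lambda$ with probability at least $1-\exp(-t)$. Work on this event intersected with $\{\lambda_1(H)\le2+c_*\}$, so that $\chi(z-H)=R(z)$ for $z\in\mathcal I$.

By Weyl's inequality, the $i$-th eigenvalue on the right of (7.1) is $\theta_iG_{sc}(z)+O(\Lambda)$. We have $\theta_iG_{sc}(\theta_i+1/\theta_i)=1$, and $G_{sc}'$ is negative and bounded away from zero on $\mathcal I$. Apply (7.1) at $z=\theta_i+1/\theta_i\pm C'\Lambda$, with $C'$ large. These points lie in $\mathcal I$ when $c$ is small, and we get $|\lambda_i(X)-\theta_i-1/\theta_i|\le C'\Lambda$.

Consequently, (7.4) holds with $B=H$, $J=[r]$, $\theta=\theta_i$, $\rho'(\theta)=1-\theta^{-2}$ and $\delta=\Lambda$. The eigenvector bounds are then (7.5). ∎

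## A Appendix

### A.1 Linear Statistics of the Noise

**Proof of Lemma 11(ii).** The vectors $(H_{xy})_{y\le x}$, $x\in[n]$, are independent. Changing one of them is a perturbation of rank at most two, so it changes $\operatorname{tr}f(H)$ by at most $2\|f'\|_{L^1}/n$. McDiarmid's inequality gives

$$\|\operatorname{tr}f(H)-\mathbb E\operatorname{tr}f(H)\|_{L^m}\le C_f\sqrt{m/n}.$$

Let $H^0$ be an independent GOE matrix with the same entry variances as $H$. Its mean spectral distribution function is uniformly within $Cn^{-1/2}$ of the semicircle one [BS10, Chapter 8]. Hence $|\mathbb E\operatorname{tr}f(H^0)-\int f\,d\mu_{sc}|\le C_fn^{-1/2}$.

By Cauchy–Schwarz, $\int(1+\xi^4)|\hat f(\xi)|\,d\xi\le C_f$. With $\varphi(H)=\operatorname{Tr}\exp(\mathrm i\xi H)$, it therefore remains to show that

$$|\mathbb E\varphi(H)-\mathbb E\varphi(H^0)|\le C(1+\xi^4)\,n/d .$$

Put $H_u=\sqrt u\,H+\sqrt{1-u}\,H^0$. For a centered variable $h$, the cumulant expansion [KKP96] states that

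$$\mathbb E\,hF(h)=\mathbb Eh^2\,\mathbb EF'(h)+\tfrac12\mathbb Eh^3\,\mathbb EF''(h)+O(\mathbb Eh^4\,\|F'''\|_\infty).$$

Apply it to each entry in $\frac{d}{du}\mathbb E\varphi(H_u)$. The second-order terms cancel against Gaussian integration by parts, leaving

$$\Big|\frac{d}{du}\mathbb E\varphi(H_u)\Big|\le C\sum_{x\le y}\Big(\frac{\mathbb E|\partial_{xy}^3\varphi(H_u)|}{n\sqrt d}+\frac{\sup|\partial_{xy}^4\varphi|}{nd}\Big).$$

Duhamel's formula gives $|\partial_{xy}^l\varphi|\le(2|\xi|)^l$ for $l\ge1$. For $x\ne y$, it expresses $\partial_{xy}^3\varphi$ as $(\mathrm i\xi)^3$ times an average of $\operatorname{Tr}(DU_1DU_2DU_3)$. Here $D=E_{xy}+E_{yx}$, and the symmetric unitary matrices $U_a$ do not depend on $(x,y)$.

Since $D$ occurs an odd number of times, each of the eight terms of this trace contains a factor $(U_a)_{xy}$. Also $\sum_{x,y}|(U_a)_{xy}|\le n^{3/2}$. The derivative is thus at most $C(|\xi|^3\sqrt{n/d}+\xi^4n/d)$, which suffices because $d\le n$. ∎

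### A.2 From Counts to Locations

**Lemma 17.** *Let $\lambda_1\ge\dots\ge\lambda_s$ and $\vartheta_1,\dots,\vartheta_s\ge0$ be random. Suppose there is $C$ such that, for all fixed $\omega>\theta_c$ and $\epsilon>0$, the following hold w.h.p. for all $i\le s$:*

*(i) $\vartheta_i>\omega+\epsilon$ implies $\lambda_i\ge\rho(\omega)-\epsilon$, and $\vartheta_i\le\omega-\epsilon$ implies $\lambda_i\le\rho(\omega)+\epsilon$;*

*(ii) $\lambda_s\ge\lambda_+-\epsilon$;*

*(iii) $|\lambda_i-\vartheta_i|\le C+\epsilon\vartheta_i$.*

*Then $\max_{i\le s}|\lambda_i/\bar\rho(\vartheta_i)-1|\to0$ in probability.*

**Proof.** The function $\bar\rho$ is $1$-Lipschitz and at least $2$, and $0\le\bar\rho(\vartheta)-\vartheta\le C$ for $\vartheta\ge0$. By (iii), indices with $\vartheta_i>1/\epsilon$ have relative error $O(\epsilon)$.

For the remaining indices, apply (i) at the finitely many points $\theta_c+l\epsilon$ with $1\le l\le\epsilon^{-2}+2$. The smallest such point that is at least $\vartheta_i+\epsilon$ gives $\lambda_i\le\bar\rho(\vartheta_i)+3\epsilon$. The largest such point below $\vartheta_i-\epsilon$, or (ii) if there is none, gives $\lambda_i\ge\bar\rho(\vartheta_i)-3\epsilon$. Since $\epsilon$ is arbitrary, the lemma follows. ∎
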